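# The Largest Safe Barrier Update of a Full-Newton-Step Infeasible Interior-Point Method for Monotone LCP Is NP-Hard to Approximate within a Factor of Order $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the barrier update $\theta$ in the infeasible interior-point method of Lešaja and Ozen can be enlarged by tuning it to the matrix of a monotone linear complementarity problem. The starting point is fixed at $x=s=e$. An update is *safe* for a matrix if the iterates stay positive for every right-hand side that has a solution in the unit box. We prove that, for an absolute constant $C$, it is NP-hard to distinguish monotone $n\times n$ matrices for which every $\theta\le 1/C$ is safe from those for which no $\theta\ge C/n$ is safe. The value $1/(160n)$ is always safe. Hence, unless P = NP, a choice that ignores the matrix attains the best polynomial-time approximation ratio, up to a constant factor. If the iterates must also stay in the usual neighborhood of the central path, the best ratio has order $n^{3/4}$. The constants are large, and the results are asymptotic.

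**Key words:** linear complementarity problem, infeasible interior-point method, full-Newton step, barrier update, hardness of approximation

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (*LCP*) asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Products, quotients and powers of vectors are componentwise, and $e$ is the all-ones vector. Throughout, $M$ is *monotone*, meaning that $z^TMz\ge0$ for all $z$. It need not be symmetric.

Full-Newton-step infeasible interior-point methods were introduced by Roos [11], who later removed their centering steps [12]. Lešaja and Ozen [6] gave such a one-step method for (1). Each iteration multiplies the residual and the barrier parameter by $1-\theta$, so the running time is governed by $\theta$. Their theory proposes values such as $\theta=1/(40+n)$, and recent analyses still use updates of order $1/n$ [16]. Their experiments, however, almost always succeed with constant $\theta$. For $n=1000$, the choice $\theta=0.2$ takes 113 iterations instead of 16795, at the price of losing the guarantee [6, Table 4].

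This suggests computing, from $M$, a larger update that is still guaranteed for all relevant $q$. Such a computation would be useful when one matrix is used with many right-hand sides. An example is model predictive control, where the predictable iteration count of full-Newton methods is valued [15].

We show that, unless P = NP, no efficient procedure of this kind gains more than a constant factor in the worst case, *even on matrices for which a constant update works for all relevant $q$*. For the standard starting point and solution box of [6], we obtain the following.

- It is NP-hard to distinguish matrices on which all updates below an absolute constant work from matrices on which every update above $C/n$ can destroy positivity (Theorem 5.1).
- Unless P = NP, the best polynomial-time approximation ratio for the largest update has order exactly $n$. It has order exactly $n^{3/4}$ if the neighborhood condition of [6] is imposed (Corollary 5.2).
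- Unless NP = coNP, no system of short certificates closes this gap (Corollary 5.3).
- The gap of order $n$ persists for prescribed schedules of updates in $[0,\frac12]$, with any number of centering steps (Corollary 5.4).

The closest negative result on these methods that we know is due to Gu and Roos [3]. They showed that a quantity in the analysis of [11] can be of order $\sqrt n$, which refuted a conjecture that would have permitted larger updates. Hardness results are known for condition numbers that occur in iteration bounds. Tunçel [14] treats the Vavasis–Ye measure, and Ma, Végh and Vladu [8] treat the handicap, which is zero for all monotone matrices. A large condition number does not by itself make an algorithm fail. For parametric quadratic programs, verifying the performance of first-order methods is NP-hard [10], and computing Lipschitz constants is APX-hard [7]. Our result concerns the actual success or failure of the Newton iteration, and its gap has the largest possible order.

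The reduction starts from Guruswami's set-splitting theorem [4], which was used for discrepancy problems in [1, 13]. The idea of encoding a search over signs as a singularity created by a rank-one matrix comes from Poljak and Rohn [9] and Coxson [2]. Here the matrix must in addition be monotone, and the whole nonlinear iteration must be controlled in both cases of the reduction.

Section 2 describes the algorithm, and Section 3 gives general bounds on its update. Section 4 constructs and analyzes the hard matrices. Section 5 derives the complexity results, and Section 6 concludes.

## 2. Algorithm

The method of [6] assumes a solution with $\|x^*\|_\infty\le\gamma_p$ and $\|s^*\|_\infty\le\gamma_d$, and starts at $(\gamma_pe,\gamma_de)$. We regard these bounds as given. After rescaling $x$ and $s$, we may take $\gamma_p=\gamma_d=1$.

Call $q$ *admissible* for $M$ if (1) has a solution with $x^*,s^*\le e$. Every $q$ with $0\le q\le e$ is admissible, with $x^*=0$ and $s^*=q$.

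The *Algorithm* starts from $x=s=e$ and $\mu=1$, with residual $r^0=e-Me-q$. One step sets $\mu^+=(1-\theta)\mu$, solves

$$M\Delta x-\Delta s=\theta\mu r^0,\qquad s\Delta x+x\Delta s=\mu^+e-xs, \tag{2}$$

and moves to $x^+=x+\Delta x$, $s^+=s+\Delta s$. The system has a unique solution whenever $x,s>0$. Every iterate satisfies $s-Mx-q=\mu r^0$, that is,

$$s=M(x-\mu e)+\mu e+(1-\mu)q. \tag{3}$$

Consecutive iterates satisfy

$$sx^++xs^+=xs+\mu^+e,\qquad x^+s^+=\mu^+e+\Delta x\Delta s. \tag{4}$$

Proximity to the central path is measured by

$$\delta=\tfrac12\|v-v^{-1}\|_2,\qquad v=\sqrt{xs/\mu}.$$

We fix a threshold $\tau\in[\frac15,\frac12]$, the range used in [6].

**Definition.** A value $\theta\in(0,1)$ is *safe* for $M$ if, for every admissible $q$, all iterates are positive. It is *$\tau$-safe* if they also satisfy $\delta\le\tau$. The suprema of the safe and $\tau$-safe values are denoted by $\theta^*(M)$ and $\theta^*_\tau(M)$.

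This definition ignores the stopping test $\max\{x^Ts,\|s-Mx-q\|_2\}<\epsilon$. The failures in Theorem 5.1 occur before that test is met for any $\epsilon\le10^{-4}$, the accuracy used in [6]. The failing instances also satisfy the additional assumption $\max\{\|Me\|_\infty,\|q\|_\infty\}\le1$ made there.

## 3. Analysis of the Algorithm

We need a sufficient condition for a constant update to be safe. The following is a maximum-norm analogue of the $P_*(\kappa)$ property [5]. Call a monotone matrix $M$ *$K$-balanced* if, for all $z$ and all $t\ge0$,

$$z(Mz)\le te\quad\Longrightarrow\quad z(Mz)\ge-Kte.$$

By homogeneity, it suffices to check $t=1$. Positive multiples and direct sums of $K$-balanced matrices are $K$-balanced. Every monotone matrix of order $k$ is $(k-1)$-balanced.

The next lemma uses the standard comparison with a convex combination of the starting point and a solution, as in [11].

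**Lemma 1.** *Let $M$ be monotone and $q$ admissible. Use either of the following settings:*

1. *$\|\cdot\|=\|\cdot\|_2$, $A=1$ and $B=5n/2$;*
2. *$M$ is $K$-balanced, $\|\cdot\|=\|\cdot\|_\infty$, $A=1+K$ and $B=5(1+K)/2$.*

*If $0<\theta\le1/(64AB)$, then all iterates are positive and*

$$\|xs/\mu-e\|\le64AB^2\theta^2\le B\theta\le\tfrac1{64}.$$

**Proof.** Put $f=xs/\mu-e$, so that initially $f=0$. Assume that $x,s>0$ and $\|f\|\le B\theta$. Then $\frac12e\le v^2\le\frac32e$.

Let $\bar x=\mu e+(1-\mu)x^*$ and $\bar s=\mu e+(1-\mu)s^*$. By (3), $s-\bar s=M(x-\bar x)$. Complementarity gives $x^*+s^*\le e$, and hence $\bar x\bar s\le\mu e$. Therefore

$$0\le\mu(x+s)\le x\bar s+s\bar x\le\tfrac52\mu e-(x-\bar x)(s-\bar s).$$

In setting 1, sum the components and use monotonicity. In setting 2, apply balancedness with $t=\frac52\mu$. In both cases $\|x+s\|\le B$.

Put $z=\Delta x+\theta\mu(e-x^*)$. By (2), $Mz=\Delta s+\theta\mu(e-s^*)$. The vectors $d=sz/(\mu v)$ and $d'=x(Mz)/(\mu v)$ satisfy

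$$dd'=\frac{z(Mz)}{\mu},\qquad d+d'=\frac{-\theta e-f+\theta\big(s(e-x^*)+x(e-s^*)\big)}{v}. \tag{5}$$

Since $\|e\|\le B$, we get $\|d+d'\|\le3\sqrt2B\theta$.

In setting 1, $d^Td'\ge0$. In setting 2, $dd'\le\frac14\|d+d'\|^2e$, so $dd'\ge-\frac K4\|d+d'\|^2e$. From $d^2+d'^2=(d+d')^2-2dd'$ we obtain, in both settings,

$$\|d\|,\|d'\|\le\sqrt A\,\|d+d'\|.$$

Thus the scaled directions

$$d_x=\frac{s\Delta x}{\mu v}=d-\frac{\theta s(e-x^*)}{v},\qquad d_s=\frac{x\Delta s}{\mu v}=d'-\frac{\theta x(e-s^*)}{v}$$

have norm at most $4\sqrt{2A}\,B\theta$. By (4), $f^+=d_xd_s/(1-\theta)$. As $\theta\le\frac12$, this gives $\|f^+\|\le64AB^2\theta^2$.

In particular $x^+s^+>0$. Since also $sx^++xs^+>0$, both $x^+$ and $s^+$ are positive. ∎

Under the conditions of Lemma 1 we also have

$$\delta=\tfrac12\|f/v\|_2\le\|f\|_2. \tag{6}$$

**Theorem 3.1.** *For every monotone $M$, each $\theta\le1/(160n)$ is $\tau$-safe, and*

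$$\frac1{160n}\le\theta^*(M)\le1,\qquad\frac1{160n}\le\theta_\tau^*(M)\le4n^{-1/4}.$$

**Proof.** The first assertion and the lower bounds follow from setting 1 of Lemma 1 and (6).

For the last bound, consider the two admissible right-hand sides with solutions $(x^*,s^*)=(e/2,0)$ and $(0,e/2)$. At the first step, (5) gives $z+Mz=\theta e/2$ in both cases, so $z$ is the same. The two values of $\Delta x^T\Delta s$ add up to

$$(z-\tfrac\theta2e)^T(Mz-\theta e)+(z-\theta e)^T(Mz-\tfrac\theta2e)=2z^TMz+\tfrac14\theta^2n.$$

Hence, for one of them, $e^Tf^+\ge\theta^2n/8$, and so $\|f^+\|_2\ge\theta^2\sqrt n/8$.

On the other hand, $\delta\le\frac12$ implies $v\le2e$, and thus $\|f\|_2=\|v(v-v^{-1})\|_2\le2$. A $\tau$-safe value therefore satisfies $\theta^2\sqrt n\le16$. ∎

We do not rely on the numerical constants in [6, Table 1]. The bound on the quantity $\omega(v)$ printed there contains a term of size at least $81\theta^2n^2$. For $\theta=1/(40+n)$ and large $n$, it therefore does not give the required inequality $\omega(v)<1-\theta$. Theorem 3.1 confirms the order $1/n$ independently.

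## 4. The Algorithm on set-splitting matrices

An instance of *2-2 set splitting* is a list of four-element sets $S_1,\dots,S_\ell$. A signing of the elements by $\pm1$ *splits* a set if its four signs sum to zero. Call the instance *satisfiable* if some signing splits every set. Call it *far from satisfiable* if every signing leaves at least $\ell/13$ sets unsplit. The following is the only external result that we use.

**Theorem 4.1** (Guruswami [4]; see also [13, Theorem 3.1]). *It is NP-hard to distinguish satisfiable instances from instances that are far from satisfiable.*

Fix

$$C=10^{12},\qquad\rho=10^{-6},\qquad m=4\ell,\qquad n=2m+43.$$

By repeating the list a constant number of times, we may assume $m\ge C^2$.

Index $\mathbb R^m$ by the pairs $(j,i)$ with $i\in S_j$. We use three orthogonal projections on this space:

- $P$ replaces each entry by the average of the entries with the same element $i$;
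- $Q$ subtracts from each entry the average of the four entries with the same set index $j$;
- $R=ee^T/m$.

The product $U=QP$ satisfies

$$Ue=U^Te=0,\qquad\|Up\|_2\le\|p\|_2,\qquad\|Up\|_\infty\le\tfrac32\|p\|_\infty. \tag{7}$$

Put $\eta=1/(\rho m)$ and $\beta=1-\eta\ge0.9$, and define

$$N=\begin{pmatrix}I&-2R\\-2U&I\end{pmatrix},\qquad g=\Big(0,\,-\frac2me,\,\eta,\,\beta\Big)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R.$$

Let $h\in\mathbb R^{41}$ have first entry $1$, then 18 entries $\frac14$, then 22 entries $-\frac14$. The matrix of the reduction is

$$M=\operatorname{diag}(G,\,hh^T),\qquad G=\rho\big(\operatorname{diag}(N,0,0)+gg^T\big). \tag{8}$$

It is rational, has order $n$, and is computable in polynomial time. The Algorithm acts on its two blocks separately. The small block serves only to exclude $\theta>\frac12$.

**Lemma 2.** *The matrix (8) is monotone, and $\|Me\|_\infty\le1$.*

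**Proof.** By (7),

$$\|(R+U)y\|_2^2=\|Ry\|_2^2+\|U(I-R)y\|_2^2\le\|y\|_2^2.$$

The quadratic form of $N$ at $(y,z)$ equals $\|y\|_2^2+\|z\|_2^2-2z^T(R+U)y$, which is therefore nonnegative. The other terms in (8) are positive semidefinite. Finally, $h^Te=0$ and $Ge=\rho\big((-e,e,0,0)-g\big)$. ∎

### 4.1. Instances that are far from satisfiable

**Lemma 3.** *If the instance is far from satisfiable, then $M$ is $K$-balanced with $K=3\cdot105^2$.*

**Proof.** We first show that

$$\frac1m\|Up\|_1\le\frac{51}{52}\|p\|_\infty. \tag{9}$$

If $\|p\|_\infty\le1$, then $Pp$ assigns a value in $[-1,1]$ to each element. The norm $\|QPp\|_1$ is a convex function of these values, so it is at most its maximum over signings. Under a signing, a split set contributes $4$, and an unsplit set contributes $3$ or $0$. The total is at most $4\ell-\ell/13=\frac{51}{52}m$, which proves (9).

The block $hh^T$ is $40$-balanced, so it suffices to treat $G/\rho$. Given a vector $(y,z,a,b)$, put

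$$\bar z=\frac{e^Tz}m,\qquad\omega=\eta a+\beta b-2\bar z,\qquad p=y-\bar ze,\qquad w=Up+\frac\omega me.$$

Its image under $G/\rho$ is $(y-2\bar ze,\ z-2w,\ \eta\omega,\ \beta\omega)$. The componentwise products of the vector and its image are

$$p^2-\bar z^2e,\qquad(z-w)^2-w^2,\qquad\eta a\omega,\qquad\beta b\omega. \tag{10}$$

Suppose that all of them are at most $1$, and let $\Lambda=|\bar z|+1$.

The first two groups give $\|p\|_\infty\le\Lambda$ and $|z-w|\le|w|+e$. The last two products add up to $(\omega+\bar z)^2-\bar z^2\le2$, so $|\omega|\le2\Lambda$. By (7), the mean of $z-w$ is $\bar z-\omega/m$. Using (9), we obtain

$$\Lambda-1=|\bar z|\le\frac{|\omega|}m+\frac{\|w\|_1}m+1\le\Big(\frac{51}{52}+\frac4m\Big)\Lambda+1.$$

Hence $\Lambda\le105$.

The first group in (10) is bounded below by $-\Lambda^2$. The second is bounded below by $-\|w\|_\infty^2\ge-3\Lambda^2$, by (7). The last two products have sum at least $-\bar z^2$, so each is at least $-\bar z^2-1\ge-\Lambda^2$. ∎

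### 4.2. Satisfiable instances

For a satisfiable instance we construct a run in which all pairs $(x_i,s_i)$ of the block $G$, except one, have one member close to $1$ and the other close to $\mu$. The slack of the exceptional pair is then forced to follow an affine function of $\mu$ that changes sign.

Write the two members of an ordinary pair as $1+\xi_i$ and $\mu(1+\zeta_i)$, in either order. The first equation of (4) becomes

$$(e+\zeta)\xi^++(1-\theta)(e+\xi)\zeta^+=(\theta e+\zeta)\xi. \tag{11}$$

The next lemma shows that errors in this recursion do not accumulate. Norms in this subsection are Euclidean.

**Lemma 4.** *Let $0\le\theta\le\frac12$ and $0<\varphi\le1/1300$. Suppose that (11) holds, $\|\xi\|\le7\varphi$ and $\|\zeta\|\le13\varphi$. Suppose also that*

$$(\xi^+-p)^T(\zeta^+-p')\ge0$$

*for some $p,p'$ of norm at most $\varphi$. Then $\|\xi^+\|\le7\varphi$ and $\|\zeta^+\|\le13\varphi$.*

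**Proof.** Let $Y=\xi^+-p$, $Z=(1-\theta)(\zeta^+-p')$ and $D=\max\{\|Y\|,\|Z\|\}$. Since $Y^TZ\ge0$, we have $D\le\|Y+Z\|$. By (11),

$$Y+Z=(\theta e+\zeta)\xi-(e+\zeta)p-(1-\theta)(e+\xi)p'-\zeta Y-\xi Z.$$

All entries of $\xi$ and $\zeta$ have absolute value at most $0.01$. Hence

$$D\le0.51\cdot7\varphi+2.02\varphi+0.02D,$$

so $D\le6\varphi$. Both claims follow. ∎

We now allow the update to vary, so that $\mu_{k+1}=(1-\theta_k)\mu_k$. A step with $\theta_k=0$ is a centering step.

**Lemma 5.** *Let the instance be satisfiable. Let $\theta_0,\dots,\theta_T\in[0,\frac12]$ satisfy*

$$\mu_T\le\frac1{2000n},\qquad\theta_T\ge\frac Cn.$$

*Then there is a $q$ with $0\le q\le e$ for which one of the first $T+1$ steps produces an iterate that is not positive. All iterates before the first such one have $x^Ts\ge n\mu_T/2$.*

**Proof.** Write $\vartheta=\theta_T$, and put

$$L=\frac\beta\eta=\rho m-1,\qquad\hat\mu=\Big(1-\frac\vartheta2\Big)\mu_T,\qquad c=\frac{L\hat\mu}{1-\hat\mu}.$$

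Since $\rho n/3\le L\le\rho m$, we have

$$L\ge4,\qquad\vartheta L\ge\frac1{3\rho},\qquad0<c\le\frac{\rho m}{2000n-1}\le\frac\rho{4000}. \tag{12}$$

Fix a signing that splits every set. Let $\chi\in\{0,1\}^m$ indicate the pairs whose element has sign $+1$, and let $\chi'=e-\chi$. Choose $q=(\chi',\chi',0,c)$ on the block $G$ and $q=e$ on the other block. From now on we consider only the block $G$.

*Reduction to six coordinates.* Let $V$ be the space of vectors

$$(t_1\chi+t_2\chi',\ t_3\chi+t_4\chi',\ t_5,\ t_6),$$

which we identify with $(t_1,\dots,t_6)$. Because every set is split,

$$R\chi=R\chi'=\tfrac12e,\qquad U\chi=-U\chi'=\tfrac12(\chi-\chi').$$

Thus $g^Tt=\eta t_5+\beta t_6-t_3-t_4$, and $N$ acts on the first four coordinates as

$$N_0=\begin{pmatrix}1&0&-1&-1\\0&1&-1&-1\\-1&1&1&0\\1&-1&0&1\end{pmatrix}.$$

This matrix is monotone, with quadratic form $(t_1-t_3)^2+(t_2-t_4)^2$.

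The space $V$ contains $e$ and $q$, is closed under products, and is invariant under $G$. At a positive iterate in $V$, the Newton operator $z\mapsto sz+x(Gz)$ is injective and maps $V$ into itself, hence onto itself. The next iterate therefore also lies in $V$. Write

$$\begin{aligned}x&=\big(1+\xi_1,\ \mu(1+\zeta_2),\ 1+\xi_3,\ \mu(1+\zeta_4),\ x_5,\ 1+\xi_6\big),\\ s&=\big(\mu(1+\zeta_1),\ 1+\xi_2,\ \mu(1+\zeta_3),\ 1+\xi_4,\ s_5,\ \mu(1+\zeta_6)\big).\end{aligned}$$

Set $\xi=(\xi_1,\dots,\xi_4)$, $\zeta=(\zeta_1,\dots,\zeta_4)$ and $u=s_5-\mu$.

*The linear equations.* We have

$$x-\mu e=(\xi_1,\ \mu\zeta_2,\ \xi_3,\ \mu\zeta_4,\ x_5-1,\ \xi_6)+(1-\mu)(1,0,1,0,1,1).$$

The last vector is orthogonal to $g$, so

$$\omega:=g^T(x-\mu e)=\eta(x_5-1)+\beta\xi_6-\xi_3-\mu\zeta_4.$$

The last two equations of (3) are

$$u=\rho\eta\omega,\qquad\mu\zeta_6-(1-\mu)c=\rho\beta\omega=Lu. \tag{13}$$

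In particular $2\rho\omega/m=2\rho u$. Since $N_0(1,0,1,0)^T=(0,-1,0,1)^T$, the first four equations of (3) are

$$\begin{pmatrix}\mu\zeta_1\\\xi_2\\\mu\zeta_3\\\xi_4\end{pmatrix}=\rho N_0\begin{pmatrix}\xi_1\\\mu\zeta_2\\\xi_3\\\mu\zeta_4\end{pmatrix}+\rho\begin{pmatrix}0\\\mu-1\\-2u\\1-\mu-2u\end{pmatrix}.$$

Monotonicity of $N_0$ gives

$$(\xi-p)^T(\zeta-p')\ge0,\qquad p=\rho(0,\ \mu-1,\ 0,\ 1-\mu-2u),\quad p'=\Big(0,0,-\frac{2\rho u}\mu,0\Big). \tag{14}$$

Substituting the expression for $\omega$ into (13) gives

$$\mu\zeta_6=\rho\beta^2(\xi_6-p_6),\qquad p_6=-\frac{x_5-1}L+\frac{\xi_3+\mu\zeta_4}\beta-\frac{(1-\mu)c}{\rho\beta^2}. \tag{15}$$

Finally, (13) and the choice of $c$ give

$$s_5=\frac{\mu-\hat\mu}{1-\hat\mu}+\frac{\mu\zeta_6}L. \tag{16}$$

For $k\le T$ we have $\mu_k-\hat\mu\ge\vartheta\mu_k/2$. Hence, by (12) and (16),

$$s_5\ge\vartheta\mu/4\quad\text{at each iterate }k\le T\text{ with }|\zeta_6|\le1. \tag{17}$$

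*Induction.* Let $\varphi=3\rho$ and $\psi=400\rho$, both less than $1/1300$. We claim that, as long as the iterates are positive and $k\le T$,

$$\|\xi\|\le7\varphi,\quad\|\zeta\|\le13\varphi,\quad|\xi_6|\le7\psi,\quad|\zeta_6|\le13\psi,\quad x_5\le4/\vartheta. \tag{18}$$

Initially all $\xi_i$ and $\zeta_i$ vanish, and $x_5=1$. Suppose that (18) holds at a positive iterate $k\le T$, and that the next iterate is positive.

First, $s_5^+>0$ gives $u^+>-\mu^+$. Also, $x_6^+>0$ and (4) give

$$s_6^+<s_6+\mu^+/x_6\le4\mu^+.$$

By (13), $u^+\le s_6^+/L\le\mu^+$. Thus $|u^+|\le\mu^+$, and the vectors $p,p'$ in (14) have norm at most $\varphi$ at the new iterate. Lemma 4 yields the first two bounds of (18) there.

Second, with $\lambda=s_5^+/s_5>0$, equation (4) reads

$$x_5^+=(1-\lambda)x_5+\frac{\mu^+}{s_5}=(1-\lambda)x_5+\lambda\frac{\mu^+}{s_5^+}. \tag{19}$$

By (17) and (18), $0<x_5^+\le8/\vartheta$. Using (12) and $\beta\ge0.9$, we find that at the new iterate

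$$|p_6|\le\frac8{\vartheta L}+\frac{20\varphi}{0.9}+\frac1{4000\cdot0.81}\le24\rho+67\rho+309\rho=\psi.$$

By (15), $(\xi_6^+-p_6)\zeta_6^+\ge0$. Lemma 4 in dimension one yields the third and fourth bounds of (18) at the new iterate.

Suppose now that $k<T$. Then (17) applies to the new iterate too. If $\lambda\le1$, the second form of (19) is a convex combination of two numbers that are at most $4/\vartheta$. If $\lambda>1$, the first form gives $x_5^+\le\mu^+/s_5\le4/\vartheta$. This completes the induction.

If instead $k=T$, then $\mu^+-\hat\mu=-\vartheta\mu_T/2$. We have just shown that $|\zeta_6^+|\le1$, so (16) and (12) give

$$s_5^+\le-\frac{\vartheta\mu_T}2+\frac{\mu_T}L<0.$$

This contradicts the positivity of the new iterate. Hence positivity is lost within $T+1$ steps.

Until it is lost, (18) holds, and the first $2m$ coordinates alone give $x^Ts\ge0.98\cdot2m\mu\ge n\mu_T/2$. ∎

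**Lemma 6.** *For every $\theta\in(\frac12,1)$, there is a $q$ with $0\le q\le e$ for which the first step on (8) produces a negative component.*

**Proof.** Work in the block $hh^T$, and take $q=e$ on the block $G$. Let $w$ indicate the 18 entries of $h$ that equal $\frac14$. Take $q=e-w$, with solution $x^*=0$, $s^*=q$.

At the first step, (5) gives $(I+hh^T)z=\theta w$. Since $h^Tw=\frac92$ and $h^Th=\frac72$, the solution is $z=\theta(w-h)$. As $\Delta x=z-\theta e$, the first component of $x^+$ in this block is $1-2\theta<0$. ∎

## 5. Complexity analysis

Consider rational monotone matrices $M$ of order $n>C^2$ with $\|Me\|_\infty\le1$, where $C=10^{12}$. We distinguish two mutually exclusive types.

- $M$ is of **long type** if every $\theta\le1/C$ is safe, with $\|xs/\mu-e\|_\infty\le\frac1{64}$ at all iterates for all admissible $q$, and every $\theta\le n^{-1/4}/C$ is $\tau$-safe.
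- $M$ is of **short type** if, for every $\theta\in[C/n,1)$, there is a $q$ with $0\le q\le e$ for which the Algorithm loses positivity, all earlier iterates having $x^Ts>10^{-4}$.

On a matrix of long type, the choice $\theta=1/C$ gives $x^Ts\le2n\mu$. It therefore solves every admissible problem in $O\big(\log(\max\{n,\|r^0\|_2\}/\epsilon)\big)$ iterations.

**Theorem 5.1.** *For the Algorithm started at $x=s=e$, it is NP-hard to distinguish matrices of short type from matrices of long type.*

**Proof.** We apply Theorem 4.1 and the construction (8). By Lemma 2, the resulting matrix belongs to the class under consideration.

Suppose that the instance is far from satisfiable. Lemma 3 gives $1+K\le4\cdot10^4$. Setting 2 of Lemma 1 then applies to every $\theta\le1/C$, because $160(1+K)^2<C$. It gives positivity and

$$\|xs/\mu-e\|_\infty\le400(1+K)^3\theta^2\le10^{17}\theta^2\le\tfrac1{64}.$$

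If $\theta\le n^{-1/4}/C$, then (6) gives $\delta\le10^{17}\theta^2\sqrt n\le10^{-7}<\tau$. Thus $M$ is of long type.

Suppose that the instance is satisfiable. Values $\theta>\frac12$ fail at the first step by Lemma 6. For $C/n\le\theta\le\frac12$, let $T$ be the first index with $\mu_T\le1/(2000n)$. Then $\mu_T>1/(4000n)$, and Lemma 5 gives a failure before which $x^Ts>1/8000$. Thus $M$ is of short type. ∎

To *approximate* a positive quantity $y$ *within a factor* $\alpha$ means to return a number in $[y/\alpha,\,y]$.

**Corollary 5.2.** *For monotone matrices, the number $1/(160n)$ approximates $\theta^*(M)$ within a factor $160n$, and $\theta^*_\tau(M)$ within a factor $640n^{3/4}$. There is an absolute constant $c_0>0$ such that approximating them, for large $n$, within factors $c_0n$ and $c_0n^{3/4}$ respectively is NP-hard.*

**Proof.** The first statement follows from Theorem 3.1. For short type, both quantities are at most $C/n$. For long type, they are at least $1/C$ and $n^{-1/4}/C$, respectively. By Theorem 5.1, any $c_0<C^{-2}$ works. ∎

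One might still hope to find a larger update by an expensive computation and then justify it by a short proof. This also fails in general.

**Corollary 5.3.**

1. *Unless P = NP, every polynomial-time rule that assigns a safe update to each rational monotone matrix returns a value below $C/n$ on infinitely many matrices of long type.*
2. *Let $\mathcal M$ be a class of rational monotone matrices that belongs to NP, each member of which has a safe update of at least $C/n$. Unless NP = coNP, $\mathcal M$ omits infinitely many matrices of long type.*

**Proof.** On short type, a rule as in part 1 must return a value below $C/n$. If it did so on only finitely many matrices of long type, we could store those exceptions and distinguish the two types in polynomial time.

In part 2, $\mathcal M$ contains no matrix of short type. If it omitted only finitely many matrices of long type, adding them would give a class in NP that separates the two types. The reduction sends unsatisfiable formulas to long type and satisfiable formulas to short type. Unsatisfiability would then belong to NP. ∎

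Finally, we consider varying updates and centering steps. Let $J(M)$ be the least length of a sequence of updates in $[0,\frac12]$ that reduces $\mu$ to at most $n^{-2}$ and keeps all iterates positive for every admissible $q$. The sequence may depend on $M$, but not on $q$.

**Corollary 5.4.** *Every monotone $M$ has $J(M)\le\lceil320n\log n\rceil$. For large $n$, it is NP-hard to distinguish*

$$J(M)\le\lceil2C\log n\rceil\qquad\text{from}\qquad J(M)\ge\frac{n\log n}{4C}.$$

**Proof.** The general upper bound uses the constant update $1/(160n)$. For instances that are far from satisfiable, use the constant update $1/C$.

For a satisfiable instance, take any sequence allowed in the definition of $J(M)$. Let $j$ be the first index with $\mu_j\le1/(2000n)$, so that $\mu_j>1/(4000n)$. By Lemma 5, $\theta_k<C/n$ for every step $k\ge j$. Each such step decreases $\log\mu$ by at most $2C/n$. The required decrease is at least $\log(n/4000)\ge\frac12\log n$, which gives the lower bound. ∎

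## 6. Concluding remarks

The difference between an update of order $1/n$ and a constant update, seen experimentally in [6], cannot in general be removed by inspecting the matrix. With the standard starting point, both behaviors occur within one explicit family of monotone matrices, and telling them apart is NP-hard. The order $1/n$ proposed in [6] is thus optimal as a polynomial-time approximation, both for positivity and for the neighborhood condition, unless P = NP.

The results concern updates that are prescribed for a whole family of right-hand sides. They do not restrict updates computed from the current iterate, starting points adapted to the matrix, or homogeneous reformulations such as [15]. The constant $C$ was chosen to keep the proofs short and has no practical significance.

Two questions remain open. The first is whether the hardness persists when $1/C$ is replaced by the experimental value $0.2$. The second is what the best approximation ratio is for symmetric positive semidefinite matrices, since the matrices (8) are not symmetric.
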